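# Relative Gradient Errors Raise the Sample Complexity of Riemannian Matrix Completion to $n^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian gradient descent keeps its descent property when the gradient is known only up to a relative error $\nu<1$. We ask whether it also keeps its sample complexity in low-rank matrix completion, and show that it does not. From the spectral initialization, the exact method recovers an $n\times n$ rank-one sign matrix from $n\,\mathrm{polylog}\,n$ random entries. For every fixed $\nu>0$, the number of entries needed against worst-case errors is $n^{3/2}$, up to a factor $\log^2 n$. Above this threshold every run converges to the true matrix. Below it, errors confined to $O(\log^3 n)$ rows and finitely many iterations can send the iterates to infinity, however short the steps are. The exponent $3/2$ is sharp for every fixed rank. The proof uses a relay in which the gradient produced by a few collapsing rows pays for the errors that enlarge the others.

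## 1. Introduction

We consider the low-rank matrix completion problem
$$\min_{X\in\mathcal M_r} f(X):=\tfrac12\|P_\Omega(X-A)\|_F^2, \tag{1.1}$$
where $\mathcal M_r$ is the manifold of $n\times n$ matrices of rank $r$, the matrix $A\in\mathcal M_r$ is unknown, and $P_\Omega$ sets the entries outside $\Omega$ to zero. Each position belongs to $\Omega$ independently with probability $p$. Thus $m=pn^2$ entries are observed on average, with $d=pn$ in each row. Riemannian gradient descent (RGD) on this manifold [12, 13], with the spectral initialization, is
$$X_0=\mathcal H_r(p^{-1}P_\Omega A),\qquad X_{k+1}=\mathcal H_r\big(X_k-t_k\,\mathrm{grad}f(X_k)\big), \tag{1.2}$$
where $\mathcal H_r$ is the best rank-$r$ approximation.

A classical model of inexactness [4, 9] replaces the gradient by a vector $g_k$ satisfying
$$\|g_k-\mathrm{grad}f(X_k)\|_F\le\nu\,\|\mathrm{grad}f(X_k)\|_F. \tag{1.3}$$
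Zhou, Deng, Wang and Peng [14] study this method on manifolds under the name IRGDr. They show that accumulation points are stationary for every $\nu<1$, and they study convergence under the Kurdyka–Łojasiewicz property. On (1.1), with $p=1/2$ and random errors, they observe performance close to that of RGD. In matrix completion, however, the goal is the particular point $A$, and the scarce resource is data. This leads to our question: *does a relative gradient error cost samples?*

The recovery guarantees that we know for gradient descent use exact gradients. Wei, Cai, Chan and Leung [13] proved that spectrally initialized RGD recovers $A$ from $O(n^{3/2}\log^{3/2}n)$ entries when the rank, incoherence and condition number are bounded. They reached nearly linear sample size by resampling and trimming. For factorized gradient descent, nearly linear sample size suffices without such modifications, because the iterates stay incoherent by themselves [5, 10]. See [2] for recent near-optimal guarantees for Riemannian methods. Failures of gradient methods are known for adversarial sampling patterns [6]. Here the pattern is random, and only the gradient is perturbed.

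**Example 1.1 (compression).** Approximate $\mathrm{grad}f(X_k)$ to relative accuracy $\nu$ in the Frobenius norm, by quantization or sparsification, and project the result onto the tangent space. Then (1.3) holds. Nothing in this guarantee prevents the error from concentrating on a few rows.

The next example is a heuristic description of why concentration matters. It is not used in the proofs.

**Example 1.2 (one large row).** Let $A=\mathbf 1\mathbf 1^\top$ and $X=xy^\top$, where all entries of $x$ equal $1$ except $x_i=-z$. Take a column $j$ that is observed in row $i$ and in $d$ other rows. Minimizing over $y_j$ leaves the loss
$$\frac d2\cdot\frac{(z+1)^2}{z^2+d}.$$
This increases for $0<z<d$ and decreases for $z>d$. It is a barrier of the kind identified by Dai, Milenkovic and Kerman [7]. The gradient at the spectral initialization allows one to push a row directly over this barrier only when $m\lesssim n^{4/3}$. But a row with $\sqrt d\ll z\ll d$ falls back with speed about $d^2/z^3$. A low row therefore produces a much larger gradient than a high row, and a small fraction of that gradient can lift many high rows.

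Our contributions are the following.

- We determine the sample complexity of IRGDr for every fixed $\nu\in(0,1)$, up to a factor $\log^2n$ (Theorem 4.2). If $m\ge Cn^{3/2}$, every run recovers $A$. If $A$ is a rank-one sign matrix and $n\log^{16}n\le m\le c\nu^{11}n^{3/2}/\log^2n$, some run diverges to infinity. The lower bound is the main result, and its exponent holds in every fixed rank (Corollary 4.3). The upper bound adapts the local analysis of [13].

- We show that the radius $\sqrt p\,\sigma_r(A)$ of that local analysis is sharp under relative errors, up to a factor $\log^2n$. In the rank-one setting, *every* entrywise accurate starting point beyond this radius admits a divergent run (Theorem 3.10).

- We prove that exact RGD succeeds on the same instances, so the loss is caused by the errors alone. At nearly linear sample size, the largest tolerable relative error is $n^{-1/2+o(1)}$ (Theorem 4.4).

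Sect. 2 fixes notation and recalls known estimates. Sect. 3 contains the deterministic convergence and divergence analysis. Sect. 4 applies it to random sampling and spectral initialization, and Sect. 5 discusses limitations and open questions.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants. The dimension $n$ is always sufficiently large, where the required size may depend on $\nu$ if $\nu$ is said to be fixed. "With high probability" means with probability tending to one as $n\to\infty$.

Let $X=U\Sigma V^\top\in\mathcal M_r$ be a compact singular value decomposition. The orthogonal projection onto $T_X\mathcal M_r$ and the Riemannian gradient are
$$P_XZ=UU^\top Z+ZVV^\top-UU^\top ZVV^\top,\qquad \mathrm{grad}f(X)=P_XP_\Omega(X-A).$$
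In particular, $\|\mathrm{grad}f(X)\|_F\le\sqrt{2f(X)}$. A matrix is $\mu$-incoherent if all rows of its factors $U$ and $V$ have squared norm at most $\mu r/n$. We put $\kappa=\sigma_1(A)/\sigma_r(A)$.

We use two known results.

**Lemma 2.1** ([13, Lemma 4.1]). *For $X,Y\in\mathcal M_r$, we have $\|Y-P_XY\|_F\le\|X-Y\|_F^2/\sigma_r(Y)$.*

**Lemma 2.2** ([3, Theorem 4.1]; [1, Corollary 3.12 and Remark 3.13]). *Let $A$ be $\mu$-incoherent and $d\ge C\mu r\log n$. With high probability,*
$$\tfrac p2\|Z\|_F^2\le\|P_\Omega Z\|_F^2\le\tfrac{3p}2\|Z\|_F^2\quad\text{for all }Z\in T_A\mathcal M_r, \tag{2.1}$$
$$\|P_\Omega A-pA\|\le C\sqrt d\,\|A\|_\infty. \tag{2.2}$$

## 3. Inexact Riemannian gradient descent for matrix completion

We analyze the following instance of the IRGDr method of [14]. The Euclidean gradient of $f$ is $1$-Lipschitz, which sets the scale of the stepsizes.

**Algorithm 1 (IRGDr for matrix completion).**

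1. Fix $X_0\in\mathcal M_r$, $\nu\in[0,1)$, and stepsizes with $0<t_k\le\frac12$ and $\sum_kt_k=\infty$.
2. For $k\ge0$, take any $g_k\in T_{X_k}\mathcal M_r$ satisfying (1.3), and set $X_{k+1}=\mathcal H_r(X_k-t_kg_k)$.

A sequence produced in this way is called a *$\nu$-run*. It *diverges* if $\|X_k\|_F\to\infty$. All results below hold for every stepsize sequence allowed in Step 1. When discussing one step, we omit $k$ and mark the next iterate with a plus sign.

The first lemma gives descent for all $\nu<1$.

**Lemma 3.1.** *If $\sqrt{2f(X)}\le\sigma_r(X)/4$, then $X^+$ is uniquely defined, belongs to $\mathcal M_r$, and satisfies*
$$\|X^+-X\|_F\le2t\|g\|_F\le2\sqrt{2f(X)},\qquad f(X^+)\le f(X)-\tfrac12(1-\nu^2)\,t\,\|\mathrm{grad}f(X)\|_F^2.$$

*Proof.* Put $\sigma=\sigma_r(X)$ and $Z=X-tg$. Since $t\|g\|_F\le\sqrt{2f(X)}\le\sigma/4$, we have $\sigma_r(Z)\ge3\sigma/4>\sigma_{r+1}(Z)$. Also $\|X^+-Z\|_F\le\|X-Z\|_F$. This proves all assertions except the last.

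By (1.3), $2\langle g,\mathrm{grad}f\rangle\ge\|g\|_F^2+(1-\nu^2)\|\mathrm{grad}f\|_F^2$. Hence
$$f(Z)\le f(X)-\tfrac12(1-\nu^2)t\|\mathrm{grad}f\|_F^2-\tfrac t4\|g\|_F^2.$$
In the singular bases of $X$, the lower right block of $Z$ vanishes. Replacing it by $Z_{21}Z_{11}^{-1}Z_{12}$ gives a matrix of rank $r$, so $\|X^+-Z\|_F\le t^2\|g\|_F^2/\sigma$. Therefore
$$f(X^+)-f(Z)\le\sqrt{2f(X)}\,\|X^+-Z\|_F+\tfrac12\|X^+-Z\|_F^2\le\tfrac9{32}t^2\|g\|_F^2\le\tfrac t4\|g\|_F^2.\qquad\square$$

The local argument of [13] now extends to relative errors.

**Proposition 3.2.** *Assume (2.1) and $\|X_0-A\|_F\le\sqrt p\,\sigma_r(A)/120$. Then every $\nu$-run converges to $A$, and*
$$f(X_{k+1})\le\big(1-\tfrac15(1-\nu^2)p\,t_k\big)f(X_k).$$

*Proof.* Let $X\in\mathcal M_r$, $\Delta=X-A$, and $\delta=\|\Delta\|_F\le\sqrt p\,\sigma_r(A)/20$. Lemma 2.1 gives $\|\Delta-P_A\Delta\|_F\le\sqrt p\,\delta/19$ and $\|\Delta-P_X\Delta\|_F\le\sqrt p\,\delta/20$. The first bound and (2.1) yield
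$$\tfrac12\sqrt p\,\delta\le\sqrt{2f(X)}\le\tfrac32\sqrt p\,\delta. \tag{3.1}$$
The second then yields $\delta\|\mathrm{grad}f\|_F\ge\langle P_\Omega\Delta,P_X\Delta\rangle\ge\frac95f(X)$. Hence $\|\mathrm{grad}f\|_F^2\ge\frac25pf(X)$. Lemma 3.1 applies at every such $X$.

It remains to keep the run in this ball. Suppose $f(X_k)\le f(X_0)$ and $\delta_k\le3\delta_0$. Lemma 3.1 gives $\delta_{k+1}\le6\delta_0$, so (3.1) holds at $X_{k+1}$. Together with descent, it gives $\delta_{k+1}\le3\delta_0$. $\square$

### 3.1. Stability of the rank-one iteration

For the rest of this section, $r=1$ and $A=\mathbf 1\mathbf 1^\top$. Changing the signs of rows and columns gives the same results for every rank-one sign matrix. Write $B=P_\Omega A$, write $i\sim j$ if $(i,j)\in\Omega$, and let $J_i=\{j:i\sim j\}$. Set
$$\varepsilon=\log^{-2}n,\qquad K=\varepsilon^2\sqrt d,\qquad \eta_k=pt_k,\qquad\tau_k=\sum_{l<k}\eta_l,\qquad\tau_*=6\log n.$$
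The following two assumptions remain in force throughout the section. They are verified in Lemma 4.1.

**Assumption 3.3 (sampling pattern).** We have $\log^{16}n\le d\le\sqrt n$, and (2.1) and (2.2) hold. Every row and column sum of $B$ is $d+O(\sqrt{d\log n})$, and $|J_i\cap J_{i'}|\le\log n$ for $i\ne i'$.

**Assumption 3.4 (initial point).** We have $X_0=x^0(y^0)^\top$, where $\|y^0\|^2=n$, $\|x^0-\mathbf 1\|_\infty\le\varepsilon^2$ and $\|y^0-\mathbf 1\|_\infty\le\varepsilon^2$.

In particular, $K\ge\log^4n$, and all row and column sums lie within $\varepsilon^2d$ of $d$. Put $E_0=\|X_0-A\|_F/\sqrt n$. We have $X_0-A=(x^0-\mathbf 1)(y^0)^\top+\mathbf 1(y^0-\mathbf 1)^\top$, and projecting its rows orthogonally to $y^0$ gives $\|y^0-\mathbf 1\|\le\sqrt2E_0$. Consequently,
$$E_0\le\|x^0-\mathbf 1\|+\|y^0-\mathbf 1\|\le4E_0,\qquad f(X_0)\le CdE_0^2\le C\varepsilon^4nd. \tag{3.2}$$

We always factor $X=xy^\top$ with $\|y\|^2=n$. Define $\omega=n/\|x\|^2$ and
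$$a_i=\frac1d\sum_{j\sim i}(x_iy_j-1)y_j,\qquad b_j=\frac1d\sum_{i\sim j}(x_iy_j-1)x_i-\chi y_j,\qquad\chi=\frac1{nd}\sum_{(i,j)\in\Omega}(x_iy_j-1)x_iy_j.$$
Then $b\perp y$ and $\mathrm{grad}f(X)=p(ay^\top+\omega xb^\top)$. Every tangent vector can be written as $g=p(\hat ay^\top+\omega x\hat b^\top)$ with $\hat b\perp y$. Condition (1.3) becomes
$$\|\hat a-a\|^2+\omega\|\hat b-b\|^2\le\nu^2G^2,\qquad G^2:=\|a\|^2+\omega\|b\|^2. \tag{3.3}$$

The next lemma computes the retraction in these coordinates.

**Lemma 3.5.** *Let $\nu\le\frac12$, $\|x\|^2\ge n/2$ and $f(X)\le f(X_0)$. Then Lemma 3.1 applies, and for some $\beta\in[\frac12,\frac32]$,*
$$x^+=\frac{x-\eta\hat a+\beta qx}{s},\qquad y^+=\frac{y-\eta'\hat b}{s}, \tag{3.4}$$
*where $q=\eta^2\omega^2\|\hat b\|^2/n$, $s=\sqrt{1+\beta^2q}$ and $\eta'=\beta\omega\eta$. Moreover,*
$$|\chi|\le C\varepsilon^2,\qquad\|\eta\hat a\|\le C\varepsilon^2\sqrt n,\qquad q\le C\varepsilon^4\omega\eta,\qquad\sum_kq_k\le C\varepsilon^4p, \tag{3.5}$$
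*where the sum is over any initial part of a run satisfying the hypotheses.*

*Proof.* Lemma 3.1 applies because $\sigma_1(X)\ge n/\sqrt2$ and (3.2) holds. The first three bounds follow from
$$nd|\chi|\le2f+\sqrt{2f|\Omega|},\qquad n\|\eta\hat a\|^2+n\|x\|^2q=t^2\|g\|_F^2\le C\varepsilon^4\eta n^2.$$
Lemma 3.1 also gives $q\le C(f(X)-f(X^+))/n^2$, which yields the fourth.

Write $Z=X-tg=x'y^\top+xw^\top$, where $x'=x-\eta\hat a$ and $w=-\eta\omega\hat b$. With $h=x'+\beta qx$, we have
$$Z(y+\beta w)=nh,\qquad Z^\top h=\langle x',h\rangle y+\langle x,h\rangle w.$$
The ratio $\langle x,h\rangle/\langle x',h\rangle$ is continuous in $\beta$ and equals $1+o(1)$ on $[\frac12,\frac32]$. It therefore equals $\beta$ somewhere in this interval. For that $\beta$, the vector $y+\beta w$ is an eigenvector of $Z^\top Z$. Its eigenvalue is $(1+o(1))\|Z\|_F^2$, so it is the leading one. Thus $y^+=(y+\beta w)/s$ and $x^+=Zy^+/n=h/s$. $\square$

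We next show that a few rows can behave arbitrarily without destabilizing the rest. Let $I$ be a set of $N\le\log^4n$ rows, possibly empty, and let $J=\bigcup_{i\in I}J_i$. Define
$$u=(x_i-1)_{i\notin I},\qquad v=(y_j-1)_{j\notin J},$$
and the local seminorms
$$[u]^2=\max_{1\le j\le n}\frac1d\sum_{i\sim j,\ i\notin I}u_i^2,\qquad[v]^2=\max_{1\le i\le n}\frac1d\sum_{j\sim i,\ j\notin J}v_j^2.$$
Let $W$ be the submatrix of $B/d$ with rows $I^c$ and columns $J^c$. Then
$$[v]\le(1+\varepsilon^2)\|v\|_\infty,\qquad\frac{\|v\|}{2\sqrt n}\le[v]\le\frac{\|v\|}{\sqrt d},\qquad\|Wv\|_\infty\le(1+\varepsilon^2)[v], \tag{3.6}$$
and the same bounds hold for $u$ and $W^\top$. If $[u]\le\varepsilon$, then $\|x_{I^c}\|^2=(1+O(\varepsilon))n$. In that case $\omega\le2$, and $\omega\ge\frac13$ whenever $\|x_I\|^2\le n$.

**Lemma 3.6.** *Let $\nu\le\frac12$. Suppose that each step $l<k$ of a $\nu$-run satisfies:*

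- *(H1) $\|(\hat a-a)_{I^c}\|+\|\hat b-b\|\le K$ and $\hat b_J=b_J$;*
- *(H2) $\|x_I\|^2\le n$ if $\tau_l<\tau_*$.*

*Then the following hold at index $k$.*

1. *$f(X_k)\le f(X_0)$, $\max\{[u],[v]\}\le\varepsilon$, and $|y_j|\le2$ for $j\in J$.*
2. *If $\tau_k\ge\tau_*$, then $\|u\|+\|v\|\le CK$.*
3. *If $\tau_k\le3$ and $\|x_I\|^2\le n$, then $G\ge cE_0-C\sqrt d$.*

*Proof.* Assertion 1 holds initially. Assume it at all indices below $k$, so that Lemma 3.5 applies there.

*Linearization.* For $i\notin I$, let $n_i=|J_i\cap J|$. Then $n_i\le N\log n\le\varepsilon^2d$. By (2.2),
$$\|(n_i)_i\|\le\|B\mathbf 1_J\|\le p\sqrt n\,|J|+C\sqrt{d|J|}\le CNd.$$
Use the identity $(x_iy_j-1)y_j=u_iy_j^2+y_j^2-y_j$ and its counterpart for columns. With entrywise squares, they give, for $i\notin I$ and $j\notin J$,
$$a_i=(1+O(\varepsilon))u_i+(Wv)_i+(Wv^2)_i+O(n_i/d),$$
$$b_j=(1+O(\varepsilon))v_j+(W^\top u)_j+(W^\top u^2)_j-\chi y_j.$$
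Here $\|Wv^2\|_\infty\le\varepsilon^2$ and $\|Wv^2\|_1\le2\|v\|^2$, so $\|Wv^2\|\le2\varepsilon\|v\|$. The same holds for $W^\top u^2$. Combining these expansions with (H1) and (3.4)–(3.6), we obtain
$$[u^+]\le(1-\eta)[u]+\eta[v]+C\varepsilon^2\eta,\qquad[v^+]\le(1-\eta')[v]+\eta'[u]+C\varepsilon^2\eta'. \tag{3.7}$$

*Euclidean estimates.* Let $\Pi$ subtract the mean of a vector on $J^c$, and put $D=\max\{\|u\|,\|\Pi v\|\}$. The normalization $\|y\|^2=n$ gives $|\sum_jv_j|\le\frac12\|v\|^2+2|J|$. Hence
$$n^{-1/2}\Big|\sum_jv_j\Big|\le\varepsilon\|v\|+4N,\qquad\|v\|\le2D+CK. \tag{3.8}$$
By (2.2), $W$ is within $C/\sqrt d$ in spectral norm of the matrix with all entries $1/n$. Thus $\|Wv\|+\|\Pi W^\top u\|\le C(\varepsilon D+K)$. Since $\Pi y_{J^c}=\Pi v$, the expansions give
$$\|a_{I^c}-u\|+\|\Pi b_{J^c}-\Pi v\|\le C(\varepsilon D+K). \tag{3.9}$$
Therefore
$$\begin{aligned}\|u^+-(1-\eta)u\|&\le C\eta(\varepsilon D+K)+Cq\sqrt n,\\ \|\Pi v^+-(1-\eta')\Pi v\|&\le C\eta'(\varepsilon D+K).\end{aligned} \tag{3.10}$$
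Note that $\sum_lq_l\sqrt n\le1$ by (3.5).

Before time $\tau_*$, (H2) gives $\eta/6\le\eta'\le3\eta$. With $\rho=C\eta K+Cq\sqrt n$, it follows that
$$(1-4\eta)D-\rho\le D^+\le(1-\eta/12)D+\rho. \tag{3.11}$$
Since $D_0\le\sqrt n$, we get $D\le CK$ at the first index with $\tau\ge\tau_*$. For later steps, (3.10) shows that $D\le D'$ implies $D^+\le D'+Cq\sqrt n$ whenever $D'/K$ exceeds a sufficiently large constant. This implication needs no lower bound on $\omega$. Thus $D\le CK$ at all indices up to $k$ with $\tau\ge\tau_*$.

*The local bounds at index $k$.* If $\tau_{k-1}<\tau_*$, summing (3.7) gives $\max\{[u],[v]\}\le C\varepsilon^2\log n\le\varepsilon$. Otherwise, (3.6) and (3.8) bound both seminorms at index $k-1$ by $CK/\sqrt d=C\varepsilon^2$. One more application of (3.7) then suffices.

*The columns in $J$.* For $j\in J$, put
$$S_j=\sum_{i\sim j}x_i,\qquad Q_j=\sum_{i\sim j}x_i^2-d\chi,\qquad y_j^*=S_j/Q_j.$$
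By (H1) and (3.4),
$$db_j=Q_j(y_j-y_j^*),\qquad y_j^+=\frac{(1-\lambda_j)y_j+\lambda_jy_j^*}{s},\qquad\lambda_j=\frac{\eta'Q_j}{d}=\frac{\beta tQ_j}{\|x\|^2}. \tag{3.12}$$
We have $\sum_{i\sim j}x_i^2\ge(1-C\varepsilon)d$, so $Q_j=(1+O(\varepsilon^2))\sum_{i\sim j}x_i^2$. Thus $0\le\lambda_j\le1$, and $|y_j^*|\le2$ by the Cauchy–Schwarz inequality. It follows that $|y_j^+|\le2$.

Together with descent, this proves assertion 1 at index $k$. Hence (3.8) and (3.9) also hold there, and assertion 2 follows.

For assertion 3, (3.2) and (3.8) give $E_0\le3D_0+C\sqrt d$. The lower bound in (3.11) gives $D_k\ge cD_0-CK$. Finally, (3.9) and $\omega\ge\frac13$ give $G\ge D_k/3-CK$. $\square$

Taking $I=\emptyset$ yields convergence for sufficiently small errors, including exact RGD.

**Theorem 3.7.** *If $\nu\le\frac12$ and $\nu E_0\le c\sqrt d/\log^4n$, then every $\nu$-run converges to $A$.*

*Proof.* Wherever assertion 1 of Lemma 3.6 holds with $I=\emptyset$, the Cauchy–Schwarz inequality gives $\|a\|^2+\|b\|^2\le Cf/d\le CE_0^2$. By (3.3), $\|\hat a-a\|+\|\hat b-b\|\le C\nu E_0\le K$. By induction, Lemma 3.6 applies at every index. Once $\tau_k\ge\tau_*$,
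$$\|X_k-A\|_F\le\sqrt n\,(\|u\|+\|v\|)\le C\varepsilon^2\sqrt p\,n.$$
Since $\sigma_1(A)=n$, Proposition 3.2 applies from that index on. $\square$

### 3.2. Construction of divergent runs

A *plan* consists of the following data:

- a set $I$ of $N\le\min\{\log^4n,\ n/(700d^2)\}$ rows whose sets $J_i$ are pairwise disjoint;
- release times $\bar\tau_i\in[0,150d^2]$ for $i\in I$;
- functions $z_i:[0,\bar\tau_i+1]\to[-2,5d]$ with $z_i(0)=-x_i^0$.

Each row shares a column with at most $2d^2$ rows, so for any such $N$ the set $I$ can be chosen greedily. Call $i\in I$ *active* at step $k$ if $\tau_k\le\bar\tau_i$. The plan prescribes
$$\hat b=b,\qquad\hat a_i=\begin{cases}\big(z_i(\tau_{k+1})-z_i(\tau_k)\big)/\eta_k&\text{if }i\text{ is active},\\ a_i&\text{otherwise}.\end{cases} \tag{3.13}$$
The gradient error $p(\hat a-a)y^\top$ is supported on the active rows and vanishes after finitely many steps. A step is *admissible* if $\|\hat a-a\|\le\nu G$, which is condition (3.3).

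When $[u]\le\varepsilon$, disjointness gives, for $i\in I$ and $j\in J_i$,
$$S_j=x_i+(1+O(\varepsilon))d,\qquad Q_j=x_i^2+(1+O(\varepsilon))d. \tag{3.14}$$

The next lemma shows that active rows follow the plan, and that a row carried beyond the barrier never returns.

**Lemma 3.8.** *Let $\nu\le\frac12$, and fix a plan.*

1. *Suppose that all steps before $k$ are admissible. Then Lemma 3.6 applies at index $k$, and $|x_i+z_i(\tau_k)|\le1$ for each $i\in I$ that was active at all earlier steps. If $\tau_k\le150d^2$, then $\|x_I\|^2\le n$.*
2. *Suppose that all steps are admissible, and that some $i$ has $\bar\tau_i\ge2$ and $z_i\ge9d/2$ on $[\bar\tau_i-2,\bar\tau_i+1]$. Then the run diverges.*

*Proof.* We prove assertion 1 by induction. Condition (H1) is immediate from (3.13). For an active row, (3.4) changes $x_i+z_i(\tau)$ by $O(qd)$. By (3.5), the total change is $O(\varepsilon^4pd)\le1$.

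For a released row, put $V=\sum_{j\sim i}y_j^2\le n$ and $\lambda=\eta V/d\le1$. If $V>0$, then
$$x_i-\eta a_i=(1-\lambda)x_i+\lambda V^{-1}\sum_{j\sim i}y_j. \tag{3.15}$$
Convexity and the Cauchy–Schwarz inequality give $(x_i-\eta a_i)^2\le x_i^2+2\eta$. This also holds if $V=0$, since then $a_i=0$. Thus $(x_i^+)^2\le(1+2q)^2(x_i^2+2\eta)$, and every $i\in I$ satisfies
$$x_i^2\le2(5d+1)^2+4\tau_k.$$
For $\tau_k\le150d^2$ this is at most $700d^2$. Hence $\|x_I\|^2\le n$, which also supplies (H2) and completes the induction.

For assertion 2, we show that the run enters and remains in the region
$$x_i\le-3d,\qquad-\frac1{3d}\le y_j\le0\quad(j\in J_i). \tag{3.16}$$

*Entry.* Consider the steps with $\tau_k\in[\bar\tau_i-2,\bar\tau_i]$. Their values of $\eta_k$ sum to at least $1$. During these steps $x_i\in[-6d,-4d]$ and $\omega\ge\frac13$. By (3.12) and (3.14),
$$-\frac1{4d}\le y_j^*\le-\frac1{13d},\qquad\lambda_j\ge\eta d.$$
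Unroll (3.12) over these steps. The result is a convex combination of the starting value of $y_j$ and the values $y_j^*$, with each weight further multiplied by a product of factors $1/s$. These products lie in $[\frac12,1]$ by (3.5). The starting value has absolute value at most $2$ and weight at most $e^{-d}$. Thus (3.16) holds at the first index with $\tau_k>\bar\tau_i$.

*Invariance.* In (3.16) we have $\sum_{j\sim i}y_j\le-3dV$, so (3.15) gives $x_i-\eta a_i\le-3d$. Since $s\le1+\beta q$, it follows that $x_i^+\le-3d$. Also $y_j^*\in[1/x_i,0]$ by (3.14), so (3.12) preserves the bounds on $y_j$.

*Divergence.* All later iterates lie in the closed set of pairs $(x,y)$ satisfying $\|y\|^2=n$, (3.16), and
$$d/2\le S_j-x_i\le2d,\qquad Q_j\ge x_i^2\qquad(j\in J_i).$$
This set contains no stationary point. Indeed, $b=0$ implies $y_j=S_j/Q_j<0$ and $x_iy_j<1$ for $j\in J_i$, whence $a_i>0$.

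Fix $R>0$. By compactness, the gradient norm is bounded away from zero on the part of this set where $\|X\|_F\le2R$. By Lemma 3.1, both $t_k$ and $\|X_{k+1}-X_k\|_F$ are summable over the indices with $\|X_k\|_F\le2R$. If $\|X_k\|_F\le R$ held for arbitrarily large $k$, the run would eventually stay in the ball of radius $2R$. This contradicts $\sum_kt_k=\infty$. $\square$

To construct an admissible plan, we need to know the gradient in a large row. The following estimate allows the columns in $J_i$ to be far from equilibrium. Their deviation is charged to the gradient itself, with a small coefficient.

**Lemma 3.9.** *In the setting of assertion 1 of Lemma 3.8, let $2\le\ell\le1/\varepsilon$ and $i\in I$. If $|x_i+z|\le1$ and $\ell\sqrt d\le z\le5d$, then*
$$\Big|a_i+\frac{d^2}{z^3}\Big|\le\frac C\ell\Big(\frac{d^2}{z^3}+\|b_{J_i}\|\Big)+\frac{C\ell^2}d.$$

*Proof.* Put $\zeta=-x_i$. For $j\in J_i$, both $y_j$ and $y_j^*$ lie in $[-2,2]$, and $|y_j-y_j^*|\le d|b_j|/\zeta^2$ by (3.12). The function $w\mapsto x_iw^2-w$ is $5\zeta$-Lipschitz on $[-2,2]$. Replacing every $y_j$ by $y_j^*$ therefore changes $a_i$ by at most
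$$\frac5\zeta\sum_{j\in J_i}|b_j|\le\frac C\ell\|b_{J_i}\|.$$
Write (3.14) as $S_j=d'-\zeta$ and $Q_j=\zeta^2+d''$, with $d',d''=(1+O(\varepsilon))d$. Then
$$(x_iy_j^*-1)y_j^*=\frac{(\zeta d'+d'')(\zeta-d')}{(\zeta^2+d'')^2}=-\big(1+O(1/\ell)\big)\frac{d^2}{z^3}+O\Big(\frac d{z^2}\Big).$$
Sum over $j\in J_i$ and divide by $d$. Finally, $d/z^2\le d^2/(\ell z^3)$ if $z\le d/\ell$, and $d/z^2\le\ell^2/d$ otherwise. $\square$

We can now build the relay. The chosen rows rise together and then fall one after another, on a geometric schedule. At every moment one falling row is low enough for its gradient to pay for all the errors.

**Theorem 3.10.** *Fix $\nu\in(0,1)$. Suppose that Assumptions 3.3 and 3.4 hold, that $d\le\sqrt n/\log^2n$, and that*
$$\|X_0-A\|_F\ge C\nu^{-11}(\log n)^2\sqrt p\,\sigma_1(A). \tag{3.17}$$
*Then some $\nu$-run from $X_0$ diverges, while $f(X_k)$ is nonincreasing. Its errors are supported on at most $C\nu^{-12}\log^3n$ rows and vanish after finitely many steps.*

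*Proof.* Replacing $\nu$ by $\nu/2$, assume $\nu\le\frac12$. Let $\ell=C_0/\nu$, where the absolute constant $C_0$ is chosen below. Put
$$\delta=\ell^{-12}\log^{-2}n,\qquad\Theta_i=(1+\delta)^i\,\ell^4/\delta\quad(i\ge0).$$
Let $N$ be the first index with $\Theta_N\ge400d^2$. Then
$$N\le C\delta^{-1}\log n=C\ell^{12}\log^3n,$$
so $N$ satisfies the size restrictions of a plan. Choose $N$ rows with disjoint sets $J_i$, and label them $1,\dots,N$.

For $\tau\ge1$, use the clock $\theta=\tau-1+\Theta_0$, and define
$$z_i(\tau)=\big(4d^2\min\{\theta,\ \Theta_i-\theta\}\big)^{1/4}. \tag{3.18}$$
On $[0,1]$, interpolate linearly from $z_i(0)=-x_i^0$. Let $\bar\tau_i$ be the time at which
$$\theta=\min\{\Theta_i-\ell^4,\ 150d^2\}.$$
Since $\Theta_1-\ell^4=\Theta_0$, we have $1\le\bar\tau_i\le150d^2$. Also $z_i\le5d$ on its domain, and $z_N\ge9d/2$ on $[\bar\tau_N-2,\bar\tau_N+1]$.

By Lemma 3.8, it suffices to prove that every step is admissible. We use induction, so assertion 1 of that lemma is available at the current index.

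*The initial lift: $\tau_k<1$.* Put $H=(4d^2\Theta_0)^{1/4}=\sqrt2\,\ell^4\sqrt{d\log n}$. Each $z_i$ is $CH$-Lipschitz, so $|\hat a_i|\le CH$ for $i\in I$. Since $|x_i|\le H+1$ and $|y_j|\le2$ on $J$, also $|a_i|\le CH$. Therefore
$$\|\hat a-a\|\le C\sqrt N\,H\le C\ell^{10}\sqrt d\,\log^2n.$$
Condition (3.17) says that $E_0\ge C\nu^{-11}\sqrt d\log^2n$. By assertion 3 of Lemma 3.6, the step is admissible if the constant in (3.17) is large enough relative to $C_0$.

*The relay: $1\le\tau_k\le\bar\tau_N$.* The active set is $\mathcal A=\{i:\Theta_i\ge\theta+\ell^4\}$, and it contains $N$. Each active row has $z_i\ge\ell\sqrt d$. Define
$$\phi_i=\frac{d^2}{z_i^3}=4^{-3/4}\sqrt d\,\min\{\theta,\Theta_i-\theta\}^{-3/4},\qquad\Phi=\|\phi_{\mathcal A}\|,\qquad\psi=\sqrt d\,\theta^{-3/4}.$$
If $i$ is the first active row, then $\Theta_{i-1}<\theta+\ell^4$. Since $\ell^4\le\delta\theta$, this gives $\Theta_i-\theta\le3\delta\theta$. Hence $\Phi\ge c\,\delta^{-3/4}\psi$, and
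$$\sqrt N\,\psi\le C\delta^{1/4}\sqrt{\log n}\;\Phi=C\ell^{-3}\Phi. \tag{3.19}$$
This is the key gain. The lowest falling row is faster than a rising row by a factor $\delta^{-3/4}$, whereas lifting all the rows costs only a factor $\sqrt N\lesssim\sqrt{\delta^{-1}\log n}$.

We compare both $a_{\mathcal A}$ and $\hat a_{\mathcal A}$ with $-\phi_{\mathcal A}$. Since $\theta\le150d^2$, we have $1/d\le C\psi$. The sets $J_i$ are disjoint, and $\|b\|\le\sqrt3\,G$. Thus Lemma 3.9 and (3.19) give
$$\|(a+\phi)_{\mathcal A}\|\le\frac C\ell(\Phi+G)+C\ell^2\sqrt N\,\psi\le\frac{C_1}\ell(\Phi+G). \tag{3.20}$$

Next, $\hat a_i$ is the average of $z_i'$ over the step, which has length $\eta\le1$. If $\Theta_i-\theta\le\theta$, differentiating (3.18) gives $\hat a_i=-(1+O(\ell^{-4}))\phi_i$. Otherwise, the minimum in (3.18) stays above $\theta-1$ during the step, so $|\hat a_i|+\phi_i\le C\psi$. By (3.19), after increasing $C_1$ if necessary,
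$$\|(\hat a+\phi)_{\mathcal A}\|\le C_1\Phi/\ell. \tag{3.21}$$

The constant $C_1$ does not depend on $\ell$. If $\ell\ge2C_1$, then (3.20) gives $\Phi\le G+\frac12(\Phi+G)$, that is, $\Phi\le3G$. Combining (3.20) and (3.21), we obtain
$$\|\hat a-a\|\le7C_1G/\ell\le\nu G,$$
provided $C_0\ge\max\{1,7C_1\}$. The step is admissible.

*After the relay: $\tau_k>\bar\tau_N$.* No row is active, so the gradient is exact. $\square$

For errors that tend to zero with $n$, we record what a single row achieves.

**Proposition 3.11.** *If $\nu\in(0,1)$, $700d^2\le n$ and $\nu E_0\ge Cd$, then some $\nu$-run diverges.*

*Proof.* Again assume $\nu\le\frac12$. Take $N=1$ and $\bar\tau_1=3$. Let $z_1$ move linearly to $5d$ on $[0,1]$ and stay there. At active steps, $\|\hat a-a\|\le Cd$, while $G\ge cE_0-C\sqrt d$ by Lemma 3.6. All steps are therefore admissible, and Lemma 3.8 applies. $\square$

## 4. Applications

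We now take $\Omega$ random and $X_0=\mathcal H_r(p^{-1}P_\Omega A)$. Since $X_0-A$ has rank at most $2r$, (2.2) gives
$$\|X_0-A\|_F\le2\sqrt{2r}\,\|p^{-1}P_\Omega A-A\|\le Cn\sqrt{r/d}\,\|A\|_\infty. \tag{4.1}$$
The following lemma verifies the hypotheses of Sect. 3. Its entrywise estimate uses the power iteration, as in [11].

**Lemma 4.1.** *Let $A=\mathbf 1\mathbf 1^\top$ and $\log^{16}n\le d\le\sqrt n$. With high probability, Assumptions 3.3 and 3.4 hold, and $c\sqrt{n/d}\le E_0\le C\sqrt{n/d}$.*

*Proof.* Lemma 2.2 and Chernoff's inequality give Assumption 3.3, apart from the intersection bound. Each $|J_i\cap J_{i'}|$ is binomial with mean at most $1$. It is at least $h=\lceil\log n\rceil$ with probability at most $1/h!=o(n^{-2})$, so a union bound applies.

By (2.2), $\sigma_1(B)=d+O(\sqrt d)$ and $\sigma_2(B)=O(\sqrt d)$. Let $y^0$ be the leading right singular vector, with norm $\sqrt n$ and $\gamma:=\langle y^0,\mathbf 1\rangle/n\ge0$. Then $x^0=By^0/d$.

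The nonnegative matrix $M=B^\top B/\sigma_1(B)^2$ has row sums $1+O(\sqrt{\log n/d})$. Hence
$$\|M^h\mathbf 1-\mathbf 1\|_\infty\le\frac{C\log^{3/2}n}{\sqrt d}=o(\varepsilon^2),\qquad\|M^h\mathbf 1-\gamma y^0\|\le(C/d)^h\sqrt n=o(\varepsilon^2).$$
Taking norms gives $\gamma=1+o(\varepsilon^2)$. The entrywise bounds on $y^0$ and $x^0$ follow.

The upper bound on $E_0$ is (4.1). For the lower bound, $\|B\mathbf 1-d\mathbf 1\|^2$ is a sum of $n$ independent variables with mean $d(1-p)$ and variance $O(d^2)$. It exceeds $nd/2$ with high probability. On the other hand, (3.2) gives
$$\|d^{-1}B\mathbf 1-\mathbf 1\|=\|(x^0-\mathbf 1)-d^{-1}B(y^0-\mathbf 1)\|\le8E_0.\qquad\square$$

### 4.1. Fixed relative error

The following theorem answers the question of Sect. 1. Its high-probability events do not depend on the stepsizes.

**Theorem 4.2.** *Fix $\nu\in(0,1)$, and start Algorithm 1 from the spectral initialization.*

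1. *Let $A\in\mathcal M_r$ be $\mu$-incoherent. If $m\ge C\mu\kappa r^{3/2}n^{3/2}$, then with high probability every $\nu$-run converges to $A$, at the rate in Proposition 3.2.*
2. *Let $A$ be a rank-one sign matrix, and suppose that*
$$n\log^{16}n\le m\le c\,\nu^{11}\frac{n^{3/2}}{\log^2n}.$$
*Then, with high probability, exact RGD converges to $A$ and some $\nu$-run diverges. This run has the properties listed in Theorem 3.10.*

*Proof.* For assertion 1, we have $\|A\|_\infty\le\mu r\sigma_1(A)/n$. Thus (4.1) and $d\ge C\mu\kappa r^{3/2}\sqrt n$ place $X_0$ in the ball of Proposition 3.2.

For assertion 2, apply Lemma 4.1. Theorem 3.7 gives convergence of exact RGD. The upper bound on $m$ gives $E_0\ge c\sqrt{n/d}\ge C\nu^{-11}\sqrt d\log^2n$, which is (3.17). $\square$

There is no conflict with the convergence theorems of [9, 14]. Their conclusions about the iterates require an accumulation point, and the divergent runs have none. Theorem 4.2 also limits methods of proof: for these stepsizes, a recovery argument that tolerates some fixed $\nu>0$ cannot improve the exponent $3/2$.

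The same exponent is necessary in every fixed rank.

**Corollary 4.3.** *Fix $r\ge1$, $\nu\in(0,1)$ and $\alpha\in(1,\frac32)$. Let $r$ divide $n$, and let $m=n^\alpha$. There is an $A\in\mathcal M_r$ with $\mu=\kappa=1$ such that, with high probability, exact RGD converges to $A$ and some $\nu$-run diverges.*

*Proof.* Let $A$ be block diagonal, with $r$ all-ones blocks of size $n/r$. At a block diagonal matrix with rank-one blocks, the Riemannian gradient is block diagonal. Its blocks are the gradients of the $r$ rank-one problems.

Use the divergent run of Theorem 4.2 in the first block, and exact RGD in the others. The combined direction satisfies (1.3). At initialization and before each truncation, every block has first singular value at least $n/(2r)$ and second singular value $o(n)$. This follows from (2.2) and the estimates in Lemmas 3.5 and 3.6. Hence $\mathcal H_r$ acts as $\mathcal H_1$ on each block, and the combined sequence is a divergent $\nu$-run. Using exact RGD in all blocks gives convergence to $A$. $\square$

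### 4.2. Vanishing relative error

We finally ask how accurate the gradient must be to retain nearly linear sample complexity.

**Theorem 4.4.** *Let $A$ be a rank-one sign matrix, let $n\log^{16}n\le m\le n^{3/2}$, and let $\nu\in[0,1)$ depend on $n$. With high probability, the following hold for the spectral initialization.*

1. *If $m\ge C\nu n^{3/2}\log^4n$, then every $\nu$-run converges to $A$.*
2. *If $m\le c\nu^{2/3}n^{4/3}$, then some $\nu$-run diverges.*

*In particular, if $m=n^{1+o(1)}$, the critical relative error is $n^{-1/2+o(1)}$.*

*Proof.* By Lemma 4.1, $E_0$ has order $\sqrt{n/d}$. The first condition gives $\nu\le\frac12$ and $\nu E_0\le c\sqrt d/\log^4n$, so Theorem 3.7 applies. The second gives $\nu E_0\ge Cd$ and $d\le n^{1/3}$, so Proposition 3.11 applies. $\square$

## 5. Conclusion

A relative gradient error that preserves descent can still be costly in data. For spectrally initialized Riemannian matrix completion, every fixed $\nu>0$ raises the worst-case sample exponent to $3/2$, on instances where the exact method has exponent $1$.

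The result is asymptotic. The powers of $\nu$ and $\log n$ were not optimized, and the range in Theorem 4.2 is nonempty only for very large $n$. The errors are adversarial, so the theorem does not predict failure for the random errors or the extragradient directions tested in [14]. It also concerns steps $t_k\le\frac12$, and does not cover the steps of order $1/p$ used in [13].

The exact threshold for $\nu=n^{-\gamma}$ with $0<\gamma<\frac12$ remains open. It would also be useful to know whether imposing (1.3) separately on each row and column restores nearly linear sample complexity.
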